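\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A Short Proof of the Criterion for Stochastic Evolutionary Stability:\\
Mixing the Mutant with the Resident}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When payoffs fluctuate, a rare mutant can be so nearly neutral that selection and noise act on the same scale. Kroumi recently resolved this case and determined which stochastic Nash equilibria are stochastically evolutionarily stable. The setting is an infinite population with discrete generations, one mutant at a time, and independent, identically distributed payoff matrices whose entries lie between two positive constants. In this paper, we give a simpler proof of that characterization under the same assumptions. A single test, which compares the mean of the logarithmic relative fitness with its mean square, covers all the stable cases. If an alternative best reply violates the criterion and is not exactly neutral, the same test shows that its equal mixture with the resident invades. The characterization therefore needs no analysis of the boundary between recurrence and transience. We also give short proofs of the accompanying results on a fixed mutant, including the three extinction rates on paths that stay near resident fixation and the threshold for a finite mean exit time.
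\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a changing environment, the success of a rare type is measured by the mean logarithm of its relative fitness \cite{LewontinCohen}. In an evolutionary game this quantity varies with the frequency of the type, and at an equilibrium it may vanish in the limit of rarity. Evolutionary stability \cite{MaynardSmith,HofbauerSigmund} then depends on small frequency-dependent effects, which have to compete with the noise.

Karlin and Liberman \cite{KarlinLiberman} studied the local stability of fixation under random selection. For games with random payoffs, Zheng \textit{et al.}\ \cite{Zheng} and Feng \textit{et al.}\ \cite{Feng} obtained tests based on the strict sign of an invasion exponent $Q$ and of a first-order coefficient $H$. Li \textit{et al.}\ \cite{Li} introduced the stochastic Nash equilibrium (SNE) and compared it with the stochastically evolutionarily stable (SES) strategy. Kroumi \cite{Kroumi} completed these tests with a second-order coefficient $K$. For independent, identically distributed payoff matrices with uniformly positive and bounded entries, an SNE is SES exactly when each alternative best reply has $H>0$, or has $H=0$ and $K>0$ \cite[Result~8]{Kroumi}.

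The proof in \cite{Kroumi} determines the fate of every mutant, with separate estimates for $Q\ne0$, for $H\neq0$, and for $H=0$. In the last case the reciprocal odds of the mutant form a chain with asymptotically zero drift, of the kind studied by Lamperti \cite{Lamperti1960,Lamperti1963}; see also \cite{MPW,HMW}. The value $K=0$ is the boundary between recurrence and transience. It is treated with an iterated-logarithm Lyapunov function, supermartingale convergence, and a Borel--Cantelli argument.

We show that the characterization can be proved without this analysis. To refute stability it is enough to find one invader, and we are free to choose it. Given a resident $x$ and a mutant $y$, we use the midpoint $(x+y)/2$. It inherits half of the mean logarithmic advantage of $y$ and gains a further term, at least proportional to the mean square of the logarithmic relative fitness. Near fixation, this gain outweighs any disadvantage of a mutant with $H=K=0$. One elementary test then proves both directions of the theorem. The whole proof consists of Results~\ref{res:test} and~\ref{res:midpoint}, the expansion~\eqref{eq:moments}, and two paragraphs in Section~\ref{sec:SES}.

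The gain from mixing is the familiar principle of bet-hedging \cite{Kelly,StarrfeltKokko}. Concavity of the logarithm is applied to best replies in \cite{Li}, and \cite{Kroumi} uses the midpoint at zero mutant frequency to show that ties hold in almost every environment. Our step is to make this comparison quantitative at positive frequencies and to use it in place of the recurrence argument.

The results of \cite{Kroumi} also describe the outcome and the time scale for each fixed mutant. We recover these in Result~\ref{res:fixed}, with both critical cases. No statement of \cite{Kroumi} and no theorem on Lamperti chains is assumed anywhere.

\section{Model and a single invasion test}\label{sec:model}

We use the model of \cite{Zheng,Feng,Kroumi}. Strategies are probability vectors on $n\ge2$ actions, and they form the simplex $\Delta_{n-1}$. In generation $t$, strategy $y$ earns $y^{\T}A(t)x$ against strategy $x$. The following assumptions are in force throughout. \textbf{($\mathcal A1$)} The matrices $A(0),A(1),\ldots$ are independent copies of a random matrix $A$. \textbf{($\mathcal A2$)} All entries of $A$ lie a.s.\ in a fixed interval $[m,M]$, where $0<m<M<\infty$. \textbf{($\mathcal A3$)} The matrix $A(t)$ is common to the whole population, and there is no other randomness.

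Fix a resident $x$ and a mutant $y\ne x$ in an infinite, well-mixed population. At mutant frequency $q$, the average opponent plays $p=(1-q)x+qy$, and the logarithmic relative fitness of the mutant is
\begin{equation}\label{eq:ell}
\ell_y(q,A):=\log\frac{y^{\T}Ap}{x^{\T}Ap}.
\end{equation}
It satisfies $|\ell_y|\le L:=\log(M/m)$. Reproduction is proportional to fitness, so the odds $z_t:=q_t/(1-q_t)$ obey
\begin{equation}\label{eq:recursion}
z_{t+1}=z_t\exp\ell_y(q_t,A(t)).
\end{equation}
The initial frequency $q_0\in(0,1)$ is deterministic. We always write $z=q/(1-q)$, and ``near zero'' means for all sufficiently small $q>0$.

Let $\tau_\varepsilon:=\inf\{t\ge0:q_t\ge\varepsilon\}$, and call $\{\tau_\varepsilon=\infty\}$ the event of \emph{nonexit}. We say that $y$ is \emph{resisted} if, for every sufficiently small $\varepsilon>0$,
\begin{equation}\label{eq:resisted}
\lim_{q_0\downarrow0}\PP_{q_0}(\tau_\varepsilon=\infty,\ q_t\to0)=1.
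\end{equation}
This is local asymptotic stability in probability of resident fixation. The resident is \emph{SES} if every $y\ne x$ is resisted. We say that $y$ \emph{escapes} if $\tau_\varepsilon<\infty$ a.s.\ for every sufficiently small $\varepsilon$ and every $q_0\in(0,\varepsilon)$. A mutant that escapes is not resisted.

Our test uses the two continuous functions
\begin{equation}\label{eq:muv}
\mu_y(q):=\E[\ell_y(q,A)],\qquad v_y(q):=\E[\ell_y(q,A)^2].
\end{equation}

\begin{result}\label{res:test}
Assume \textup{($\mathcal A1$)--($\mathcal A3$)}, and let $y\ne x$ and $\theta>0$.
\begin{enumerate}
\item[(i)] If $\mu_y<-\theta v_y$ near zero, then $y$ is resisted. Moreover, $q_t\to0$ a.s.\ on nonexit, for every sufficiently small $\varepsilon$ and every $q_0\in(0,\varepsilon)$.
\item[(ii)] If $\mu_y>\theta v_y$ near zero, then $y$ escapes.
\end{enumerate}
\end{result}

The proof, in Appendix~\ref{app:test}, is a standard Lyapunov argument with a small positive or negative power of the odds. The next result allows us to avoid the mutants for which the test is silent.

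\begin{result}\label{res:midpoint}
Assume \textup{($\mathcal A2$)}, and put $\bar y:=(x+y)/2$ and $\kappa:=mM/(m+M)^2$. For $0\le q\le1/2$,
\begin{subequations}\label{eq:midpoint}
\begin{align}
2\mu_{\bar y}(2q)&\ge\mu_y(q)+\kappa v_y(q),\label{eq:gain}\\
v_{\bar y}(2q)&\le v_y(q).
\end{align}
\end{subequations}
\end{result}

\begin{proof}
Mutant $\bar y$ at frequency $2q$ and mutant $y$ at frequency $q$ produce the same average opponent $p$. Hence
\[
\ell_{\bar y}(2q,A)=\psi\bigl(\ell_y(q,A)\bigr),\qquad
\psi(u):=\log\frac{1+e^u}{2}.
\]
We have $\psi(0)=0$, $\psi'(0)=1/2$, and $0<\psi'<1$. On $[-L,L]$ we also have $\psi''(u)=e^u/(1+e^u)^2\ge\kappa$. Thus $2\psi(u)\ge u+\kappa u^2$ and $\psi(u)^2\le u^2$ on this interval. Taking expectations gives \eqref{eq:midpoint}.
\end{proof}

The invasion exponent of $y$ is $Q:=\mu_y(0)$. The resident is an \emph{SNE} if no mutant has a positive invasion exponent \cite{Li}. A mutant $y\ne x$ with $Q=0$ is then an alternative best reply, and we call it \emph{tied}. For a tied mutant, \eqref{eq:gain} at $q=0$ gives $0\ge2\mu_{\bar y}(0)\ge\kappa v_y(0)$. Therefore $v_y(0)=0$, that is,
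\begin{equation}\label{eq:tie}
y^{\T}Ax=x^{\T}Ax\quad\text{a.s.}
\end{equation}
This is the tie rigidity of \cite[Result~2]{Kroumi}.

\section{Tied mutants and time scales}\label{sec:tied}

Let $x$ be an SNE and $y$ a tied mutant. In the notation of \cite{Kroumi}, set
\[
\alpha:=\frac{y^{\T}Ay}{x^{\T}Ax},\qquad
\beta:=\frac{x^{\T}Ay}{x^{\T}Ax},
\]
and
\begin{equation}\label{eq:HKV}
\begin{gathered}
H:=\E[\beta-\alpha],\qquad K:=\tfrac12\E[\alpha^2-\beta^2],\\
V:=\E[(\alpha-\beta)^2].
\end{gathered}
\end{equation}
By \eqref{eq:tie},
\begin{equation}\label{eq:tied_ell}
\ell_y(q,A)=\log(1+\alpha z)-\log(1+\beta z).
\end{equation}
Since $\alpha$ and $\beta$ are bounded, Taylor's formula gives, as $z\to0$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\mu_y(q)&=-Hz-Kz^2+O(z^3),\\
v_y(q)&=Vz^2+O(z^3).
\end{aligned}
\end{equation}

This expansion is all that Section~\ref{sec:SES} needs. The finer description of a fixed mutant is as follows.

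\begin{result}\label{res:fixed}
Assume \textup{($\mathcal A1$)--($\mathcal A3$)} and fix $y\ne x$. The following hold for every sufficiently small $\varepsilon$ and every $q_0\in(0,\varepsilon)$, with all limits understood a.s.\ on nonexit.
\begin{enumerate}
\item[(i)] If $Q<0$, then $y$ is resisted and $t^{-1}\log q_t\to Q$.
\item[(ii)] If $Q>0$, then $y$ escapes and $\E_{q_0}[e^{\lambda\tau_\varepsilon}]<\infty$ for some $\lambda>0$.
\end{enumerate}
In the remaining cases, $x$ is an SNE and $y$ is tied.
\begin{enumerate}
\item[(iii)] If $H>0$, then $y$ is resisted and $tq_t\to1/H$.
\item[(iv)] If $H=0$ and $K>0$, then $y$ is resisted and $\log q_t/\log t\to-1/2$.
\item[(v)] If $H<0$, or if $H=0$ and $K<-V$, then $y$ escapes and $\E_{q_0}[\tau_\varepsilon]<\infty$.
\item[(vi)] If $H=0$, $V>0$, and $-V\le K\le0$, then $y$ escapes and $\E_{q_0}[\tau_\varepsilon]=\infty$.
\item[(vii)] If $V=0$, then $q_t$ is a.s.\ constant, from any initial frequency.
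\end{enumerate}
\end{result}

These are Results~1 and 4--7 of \cite{Kroumi}; the stability tests for a strict sign of $Q$ or $H$ go back to \cite{Zheng,Feng}. For Lamperti chains under additional hypotheses, sharper forms of the rate in (iv) and of the exit-time statements are given in \cite{MVW} and \cite{HMW}, respectively. Appendix~\ref{app:fixed} proves Result~\ref{res:fixed} directly.

\section{Proof of the characterization}\label{sec:SES}

We now prove the main theorem, which is Result~8 of \cite{Kroumi}. The proof does not use Result~\ref{res:fixed}.

\begin{result}\label{res:main}
Assume \textup{($\mathcal A1$)--($\mathcal A3$)}, and let $x\in\Delta_{n-1}$ be an SNE. Then $x$ is SES exactly when each tied mutant has
\begin{equation}\label{eq:criterion}
H>0\qquad\text{or}\qquad\bigl[H=0\ \text{and}\ K>0\bigr].
\end{equation}
\end{result}

\begin{proof}
\emph{Sufficiency.} Let $y\ne x$. If $y$ is not tied, then $\mu_y(q)\to Q<0$ as $q\to0$, and $v_y\le L^2$. If $y$ is tied, then \eqref{eq:moments} and \eqref{eq:criterion} give $\mu_y\le-cz^2$ near zero for some $c>0$, and $v_y=O(z^2)$. In both cases $\mu_y<-\theta v_y$ near zero for some $\theta>0$. By Result~\ref{res:test}(i), $y$ is resisted.

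\emph{Necessity.} Let $y$ be a tied mutant that violates \eqref{eq:criterion}. If $V=0$, then $\ell_y=0$ a.s.\ by \eqref{eq:tied_ell}, so $q_t$ is constant and $y$ is not resisted. If $V>0$, then \eqref{eq:moments} gives $v_y\sim Vz^2$ and $\mu_y\ge-Cz^3$ near zero for some $C$. Hence $\mu_y>-\kappa v_y/2$ near zero, and Result~\ref{res:midpoint} yields
\[
\mu_{\bar y}(2q)>\frac\kappa4\,v_y(q)\ge\frac\kappa4\,v_{\bar y}(2q)
\]
for all small $q>0$. By Result~\ref{res:test}(ii), the mutant $\bar y\in\Delta_{n-1}\setminus\{x\}$ escapes. In either case $x$ is not SES.
\end{proof}

The directional form of the criterion \cite[Result~9]{Kroumi} follows by the substitution made there. For tied mutants $y=x+sh$ with $s>0$, put $B_h:=x^{\T}Ah/(x^{\T}Ax)$ and $C_h:=h^{\T}Ah/(x^{\T}Ax)$. Then $\beta=1+sB_h$ and, by \eqref{eq:tie}, $\alpha=\beta+s^2C_h$. Thus $H=-s^2\E[C_h]$, and when this vanishes,
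\begin{equation}\label{eq:scaling}
K=s^3\E[B_hC_h]+\tfrac12s^4\E[C_h^2].
\end{equation}
So \eqref{eq:criterion} holds for all feasible $s>0$ exactly when either $\E[C_h]<0$, or $\E[C_h]=0$, $\E[B_hC_h]\ge0$, and $\E[C_h^2]>0$. Identity \eqref{eq:scaling} also shows that halving $s$ turns $K=0$ into $K<0$ when $V>0$. In \cite{Kroumi} it is used only after the characterization has been proved.

Our proof gives one more form of the criterion: a strategy $x$ is SES if and only if $\mu_y<0$ near zero for every $y\ne x$. This is the classical invasion-barrier definition of evolutionary stability \cite{HofbauerSigmund}, with geometric mean fitness as the payoff. Indeed, if the condition holds, applying it to $\bar y$ in \eqref{eq:gain} gives $\mu_y<-\kappa v_y$ near zero, so $y$ is resisted. Conversely, an SES strategy is an SNE by Result~\ref{res:test}(ii), and the condition then follows from Result~\ref{res:main} and \eqref{eq:moments}.

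\section{Example}\label{sec:example}

The midpoint argument can be followed explicitly in the two-strategy game of \cite[Section~V\,C]{Kroumi}, which belongs to a family introduced in \cite{Li}. Let $\xi=\pm1$ with equal probabilities, and take
\[
A=\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\frac{\xi}{8}\begin{pmatrix}5&-5\\-3&3\end{pmatrix},
\qquad x=\begin{pmatrix}1/2\\1/2\end{pmatrix}.
\]
Every strategy earns $1$ against $x$, so $x$ is an SNE and all mutants are tied.

For $y=(1/4,3/4)^{\T}$ at frequency $q$, the mutant earns $1+\xi q/16$ and the resident earns $1-\xi q/16$. By symmetry, $\mu_y$ vanishes at every frequency. Here $H=K=0$ and $V=1/64$, so this is the critical case.

The midpoint $\bar y=(3/8,5/8)^{\T}$ at frequency $q$ earns exactly $1$, while the resident earns $1-\xi q/32$. Mixing has removed the fluctuations of the mutant's fitness, and
\[
\mu_{\bar y}(q)=-\frac12\log\Bigl(1-\frac{q^2}{1024}\Bigr)
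\sim\frac12\,v_{\bar y}(q).
\]
Thus $\bar y$ escapes by Result~\ref{res:test}(ii), and $x$ is not SES.

\section{Discussion}

Stochastic evolutionary stability concerns all mutants at once, and this makes it easier to decide than the fate of one mutant. A mutant on the boundary between attraction and escape always comes with a second mutant that is strictly on the escaping side. The coefficients $Q$, $H$, and $K$ then enter only as the first Taylor coefficients of $\mu_y$, and they need no separate probabilistic arguments. The proof of Result~\ref{res:main} uses no martingale convergence theorem, Borel--Cantelli lemma, or iterated logarithm. The inequality that removes the critical case also gives tie rigidity.

The time scales simplify as well. The exponent $-1/2$ follows from one application of the martingale strong law, in place of a moment recursion and two dyadic maximal estimates. One Cauchy--Schwarz estimate gives an infinite mean exit time on the whole range $-V\le K\le0$, in place of separate uniform-integrability and domination arguments.

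The midpoint argument has two limitations. It needs mixtures to be admissible mutants, with fitness linear in an individual's own strategy, as in the model of \cite{Kroumi}. It also does not show that a critical mutant itself escapes. That fact is part of Result~\ref{res:fixed}(vi) and takes one more Lyapunov function.

\appendix

\section{Proof of Result~\ref{res:test}}\label{app:test}

In the appendices we fix $y$ and $0<q_0<\varepsilon<1$, omit the subscripts $y$ and $q_0$, and write $\tau:=\tau_\varepsilon$ and $z_\varepsilon:=\varepsilon/(1-\varepsilon)$. For a continuous function $f$ on $(0,\infty)$, define its drift by
\[
\D f(z):=\E\bigl[f(ze^{\ell(q,A)})\bigr]-f(z).
\]
Since $|\ell|\le L$, the function $\D f$ is continuous and each $f(z_t)$ is a bounded random variable. Conditioning on the past at each step gives Dynkin's identity
\begin{equation}\label{eq:dynkin}
\E[f(z_{t\wedge\tau})]=f(z_0)+\E\Bigl[\sum_{s<t\wedge\tau}\D f(z_s)\Bigr].
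\end{equation}
The next lemma is a form of the Foster--Lyapunov criteria \cite{MPW}; compare \cite[Lemma~A.1]{Kroumi}.

\begin{lemma}\label{lem:drift}
Let $f$ be continuous on $(0,\infty)$ and bounded below near zero, with $\D f<0$ on $(0,z_\varepsilon]$.
\begin{enumerate}
\item[(i)] On nonexit, $z_t\to0$ a.s.
\item[(ii)] If $f(z)\to\infty$ as $z\to0$, then $\tau<\infty$ a.s.
\item[(iii)] If $\D f\le-c<0$ on $(0,z_\varepsilon]$, then $\E[\tau]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The stopped odds stay in $(0,e^Lz_\varepsilon]$. After adding a constant, we may assume that $f\ge0$ there. Then \eqref{eq:dynkin} and monotone convergence give
\[
\E\Bigl[\sum_{s<\tau}|\D f(z_s)|\Bigr]\le f(z_0).
\]
This proves (iii) and shows that $\D f(z_t)\to0$ a.s.\ on nonexit. Since $|\D f|$ has a positive minimum on each interval $[a,z_\varepsilon]$ with $a>0$, part (i) follows. In case (ii), we therefore have $f(z_{t\wedge\tau})\to\infty$ a.s.\ on nonexit. But $\E[f(z_{t\wedge\tau})]\le f(z_0)$, so Fatou's lemma shows that nonexit has probability zero.
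\end{proof}

\begin{proof}[\textbf{Proof of Result~\ref{res:test}}]
Both hypotheses persist when $\theta$ is decreased, so assume $\theta L\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{eq:power_bound}
\D z^{\pm\theta}\le\theta z^{\pm\theta}\bigl(\pm\mu(q)+\theta v(q)\bigr).
\end{equation}
Let $\varepsilon$ be small enough that the hypothesis holds on $(0,\varepsilon]$. In case (ii), Lemma~\ref{lem:drift}(ii) applies to $z^{-\theta}$. In case (i), Lemma~\ref{lem:drift}(i) applies to $z^\theta$, and \eqref{eq:dynkin} gives $z_\varepsilon^\theta\,\PP(\tau\le t)\le\E[z_{t\wedge\tau}^\theta]\le z_0^\theta$. Hence
\begin{equation}\label{eq:exit_bound}
\PP(\tau<\infty)\le(z_0/z_\varepsilon)^\theta,
\end{equation}
which tends to zero with $q_0$.
\end{proof}

\section{Proof of Result~\ref{res:fixed}}\label{app:fixed}

Part (vii) is immediate from \eqref{eq:tied_ell}. In parts (i), (iii), and (iv), we have $\mu<0$ and $v=O(|\mu|)$ near zero. By Result~\ref{res:test}(i), the mutant is resisted and $q_t\sim z_t\to0$ a.s.\ on nonexit. It remains to find the rates in these three cases and to prove (ii), (v), and (vi).

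\subsection{Extinction rates}

We work on nonexit and discard null sets. The first two rates come from decompositions already used in \cite{Zheng,Feng,Kroumi}. In cases (i) and (iii), respectively,
\begin{align*}
\log z_{t+1}-\log z_t&=\ell(0,A(t))+O(z_t),\\
z_{t+1}^{-1}-z_t^{-1}&=\beta(t)-\alpha(t)+O(z_t),
\end{align*}
where $\alpha(t)$ and $\beta(t)$ are evaluated at $A(t)$. The leading terms are independent and identically distributed, and the errors tend to zero. The strong law of large numbers gives $t^{-1}\log z_t\to Q$ and $(tz_t)^{-1}\to H$.

For (iv), we measure time by $S_t:=\sum_{s<t}z_s^2$, a discrete version of Lamperti's time change \cite{Lamperti1972}. We use the strong law for a square-integrable martingale $N$ with $N_0=0$ and predictable quadratic variation $\langle N\rangle$ \cite[Sections~12.13--12.14]{Williams}: almost surely, $N_t$ has a finite limit if $\langle N\rangle_\infty<\infty$, and $N_t/\langle N\rangle_t\to0$ otherwise.

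Take $N_t:=\sum_{s<t}[\ell(q_s,A(s))-\mu(q_s)]$. By \eqref{eq:tied_ell}, $|\ell|\le|\alpha-\beta|z$, so $\langle N\rangle_t\le VS_t$. By \eqref{eq:moments},
\[
\log z_t=\log z_0+N_t-KS_t+O\Bigl(\sum_{s<t}z_s^3\Bigr).
\]
If $S_t$ stayed bounded, so would the right-hand side, contrary to $z_t\to0$. Hence $S_t\to\infty$. Both $N_t$ and the error term are then $o(S_t)$, so $\log z_t\sim-KS_t$. For fixed $\lambda>0$, it follows that
\[
e^{\lambda S_{t+1}}-e^{\lambda S_t}\sim\lambda z_t^2e^{\lambda S_t}
=e^{(\lambda-2K+o(1))S_t}.
\]
These increments, and therefore $e^{\lambda S_t}/t$, tend to $0$ if $\lambda<2K$ and to $\infty$ if $\lambda>2K$. Thus $\log t\sim2KS_t\sim-2\log z_t$, which proves (iv).

\subsection{Escape with a finite mean exit time}

For (ii), choose $0<\theta\le1/L$ with $\theta L^2<Q$. By \eqref{eq:power_bound}, there is $\gamma\in(0,1)$ with $\D z^{-\theta}\le-\gamma z^{-\theta}$ near zero. For small $\varepsilon$, induction on $t$ gives
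\[
z_\varepsilon^{-\theta}\,\PP(\tau>t)\le\E\bigl[z_t^{-\theta}\1_{\{\tau>t\}}\bigr]\le(1-\gamma)^tz_0^{-\theta}.
\]
So $\tau$ has a finite exponential moment.

For a tied mutant, $\ell=O(z)$ uniformly in $A$. Expanding $e^{k\ell}$ and using \eqref{eq:moments}, we get, for each fixed real $k$,
\begin{equation}\label{eq:power}
\D z^k=kz^k\bigl[-Hz+(kV/2-K)z^2+O(z^3)\bigr].
\end{equation}
In particular, $\D z^{-2}=2H/z+2(K+V)+O(z)$. In both cases of (v), this is at most a negative constant near zero, and Lemma~\ref{lem:drift}(iii) applies.

\subsection{Escape with an infinite mean exit time}

Assume the hypotheses of (vi). By \eqref{eq:moments} and \eqref{eq:power}, there is $b>0$ such that, near zero,
\begin{equation}\label{eq:bounds}
\begin{gathered}
\D\log z\ge-bz^3,\qquad \D z\ge Vz^3/4,\\
-bz\le\D z^{-2}\le b,\qquad \D z^{-4}\le bz^{-2}.
\end{gathered}
\end{equation}
Put $C:=5b/V$. The function $-\log z-Cz$ has negative drift near zero, so the mutant escapes by Lemma~\ref{lem:drift}(ii).

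For the mean exit time we take $f(z):=z^{-2}-Cz^{-1}$, the function used in \cite[Appendix~E]{Kroumi} at $K=-V$. Its drift is nonnegative near zero. Indeed, if $K>-V$, it tends to $2(K+V)>0$. If $K=-V$, then \eqref{eq:power} gives $\D z^{-1}\le-Vz/4$, so $\D f\ge-bz+CVz/4>0$.

Take $\varepsilon$ so small that these bounds hold on $(0,z_\varepsilon]$ and $Cz_\varepsilon\le1$. The function $f$ decreases strictly to zero on $(0,1/C]$ and is negative beyond $1/C$. Hence $0\le f(z_\varepsilon)<f(z_0)$ and $f(z_\tau)\le f(z_\varepsilon)$. With $\delta:=f(z_0)-f(z_\varepsilon)$, identity \eqref{eq:dynkin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
0<\delta\le\E\bigl[z_t^{-2}\1_{\{\tau>t\}}\bigr]
\le\sqrt{\E[z_{t\wedge\tau}^{-4}]\,\PP(\tau>t)}.
\end{equation}

Suppose that $\E[\tau]<\infty$. Applying \eqref{eq:dynkin} and \eqref{eq:bounds} first to $z^{-2}$ and then to $z^{-4}$, we obtain
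\begin{align*}
\E[z_{t\wedge\tau}^{-2}]&\le z_0^{-2}+b\,\E[\tau]=:b',\\
\E[z_{t\wedge\tau}^{-4}]&\le z_0^{-4}+bb't.
\end{align*}
By \eqref{eq:CS}, $\PP(\tau>t)\ge\delta^2/(z_0^{-4}+bb't)$ for every $t$. Summing over $t$ gives $\E[\tau]=\infty$, a contradiction. This proves (vi) and completes the proof of Result~\ref{res:fixed}.\qed

\end{document}
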